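# The Minimax Trade-off Between Regret and Forgetting in Incremental Online Learning of Randomized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward regularization has been credited with both low regret and freedom from forgetting. We show that the two goals conflict, and we determine the exchange rate. Forgetting is measured by the excess loss of the deployed output weights on all past data, relative to an offline expert and summed over time. We ask for the least worst-case regret over $T$ batches under a forgetting budget $\Phi$. For a ReLU layer with $d$ independent features and a ridge expert that predicts within the label range, the budget $\delta^2d\ln T$ gives minimax regret $(\max\{1,4-4\delta\}+o(1))\,d\ln T$. The familiar constants 4 and 1 of ridge and forward learning are the two ends of this curve, and a budgeted forward algorithm attains all of it. For an unpenalized expert the answer is $d\ln(T^2/\Phi)+O(\ln\ln T)$ when $C\ln T\le\Phi\le T$. For an arbitrary feature map and large batches, Kolmogorov widths determine the trade-off up to a logarithm. In particular, never forgetting costs as much regret as squaring the horizon. Finally, at a fixed budget, seeing the next unlabeled input can reduce the regret from order $T/\ln T$ to order $\sqrt T$.

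## I. Introduction

A model trained on a stream has two duties. It should predict the next batch well, and it should remain accurate on the batches it has already seen. Regret measures the first duty and forgetting measures the second.

Wang et al. [1] pursue both in their incremental online learning (IOL) framework for the ensemble deep random vector functional link network (edRVFL) [2]. Each layer trains a linear readout with ridge regularization (-R) or forward regularization (-F), which also penalizes predictions on the coming unlabeled batch. They argue that both styles avoid forgetting, because the weights track an offline expert trained on all past data. They recommend -F because its regret bound is smaller by a factor of 4, as it is for single samples [3], [4].

These two properties are linked. The regret identity for -F contains a subtracted term, which [1] presents as a source of its advantage. That term equals the excess loss of -F on past data (Lemma 2 below). This suggests the question of the present paper: *how much must a learner forget in order to reach a given regret?*

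The question is not answered by existing arguments, for three reasons. (1) *Unrestricted learners.* We allow unlimited memory and computation, so capacity lower bounds do not apply. (2) *Stationary streams are too easy.* The usual hard streams yield only the ordinary minimax regret. (3) *Oscillating streams are predictable.* A stream that keeps moving the expert back and forth lets the learner win regret back, and this gain has to be charged to forgetting.

Our contributions are as follows.

1. We give a budgeted forward algorithm (-BF) that needs no past data. It has a nonasymptotic regret bound for every forgetting budget (Theorem 1).
2. For ReLU layers of finite width, we find the minimax trade-off with its exact leading constant, for penalized and for unpenalized experts (Theorems 2 and 3). In the setting where the factor 4 arises, -F forgets at least $16/9$ times as much as its regret requires.
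3. For general feature maps, including infinitely wide ones, we characterize the trade-off through Kolmogorov widths (Theorem 4). When the widths decay polynomially, the best regret without forgetting is the square of the minimax regret.
4. We show that unlabeled look-ahead can be worth a polynomial factor once forgetting is limited (Theorem 5).

Sections II and III cover earlier work and definitions. Section IV states the results, Section V gives examples, and Section VI concludes. The theorems are proved in the Supplemental Materials.

## II. Related Work

**Forward regularization.** The forward algorithm is due to Vovk [3] and to Azoury and Warmuth [4]. Its batch version for edRVFL appears in [1]. The sequel [5] puts an adjustable weight on the forward penalty and tunes it by a Bayesian rule. Our algorithm uses the same one-parameter family, but selects the weight by a forgetting constraint.

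**Online regret.** With no limit on forgetting, the minimax regret is asymptotically $d\ln T$ in dimension $d$ [3], [6], and the nonparametric rates are known [7]. These results are the endpoint $\Phi=\infty$ of ours. At the other endpoint, following the leader has regret $O(d\ln T)$ on bounded domains [8], and we borrow from that proof the use of a penalty that appears only in the analysis. Vaškevičius and Zhivotovskiy [9] separate constrained least squares from the forward algorithm on i.i.d. data. Their mixture of rare high-leverage and frequent low-leverage points inspired the stream in Theorem 2. Oscillating sequences were used in [10] to trade regret to the best expert against regret to the average expert.

**Forgetting.** Evron et al. [11] measure forgetting by the loss on past tasks and bound it for sequential fitting of realizable tasks. We subtract the expert's loss, so that realizability is not needed. Other work studies memory requirements [12], Pareto-minimal forgetting among conflicting tasks [13], and the cost of retention in changing environments [14]. Our comparator is static and memory is free. We know of no earlier result that determines minimax regret as a function of a forgetting budget.

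## III. Preliminary

### A. Batch streams and offline experts

Fix one edRVFL layer and its random weights. Its possible feature vectors, including the direct link, form a set $\mathcal D$ in a real Hilbert space $\mathcal H$. We normalize so that $\|x\|\le1$ on $\mathcal D$. Batch $t\in\{1,\dots,T\}$ consists of $b$ pairs $(x_t^i,y_t^i)\in\mathcal D\times[-1,1]$. Put
$$D_tu=b^{-1/2}\big(\langle x_t^i,u\rangle\big)_{i\le b},\qquad Y_t=b^{-1/2}(y_t^i)_{i\le b},\qquad L_t(u)=\|D_tu-Y_t\|^2 .$$
Thus $L_t$ is the mean squared error. The loss in [1] is $b/2$ times $L_t$.

Experts range over a bounded closed convex set $\mathcal B\ni0$. Write $B=\sup_{u\in\mathcal B}\|u\|$ and $M=\sup_{x\in\mathcal D,u\in\mathcal B}|\langle x,u\rangle|$. For a penalty $\lambda\ge0$, define
$$U_t(u)=\lambda\|u\|^2+\sum_{s<t}L_s(u),\qquad w_t\in\arg\min_{\mathcal B}U_t .$$
We call $w_t$ the offline expert at time $t$. Let $S_t=\sum_{s\le t}D_s^*D_s$, $A_t=\lambda I+S_t$ and $\|v\|_A^2=\langle v,Av\rangle$.

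### B. Regret and forgetting

At time $t$ the learner knows the earlier batches and $D_t$. It deploys any readout $\beta_t\in\mathcal H$ and then receives $Y_t$.

**Definition 1.** The immediate regret and the immediate forgetting are
$$r_t=L_t(\beta_t)-U_{t+1}(w_{t+1})+U_t(w_t),\qquad f_t=\big[U_t(\beta_t)-U_t(w_t)\big]_+ .$$
Their sums are the regret $R^\lambda=\sum_tL_t(\beta_t)-\min_{\mathcal B}U_{T+1}$ and the forgetting $F^\lambda$. The **minimax regret under budget $\Phi$**, written $\mathcal R_\lambda(T,\Phi)$, is the infimum of the worst-case $R^\lambda$ over all learners with $F^\lambda\le\Phi$ on every stream.

We consider deterministic learners. Both $r_t$ and $f_t$ are convex in $\beta_t$, so randomization does not help in expectation. A penalty raises each minimum by at most $\lambda B^2$. Hence every learner satisfies
$$R^0\le R^\lambda+\lambda B^2,\qquad F^0\le F^\lambda+\lambda B^2T. \tag{1}$$

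Call round $t$ *free* if $w_t$ and $w_{t+1}$ minimize $U_t$ and $U_{t+1}$ over all of $\mathcal H$.

**Lemma 1. Free rounds.** Let $e_t=Y_t-D_tw_t$, $v_t=\beta_t-w_t$ and $g_t=\|w_{t+1}-w_t\|_{A_t}^2$. In a free round,
$$f_t=\|v_t\|_{A_{t-1}}^2,\qquad r_t=g_t-2\langle e_t,D_tv_t\rangle+\|D_tv_t\|^2. \tag{2}$$

**Proof.** Write $r_t=[U_{t+1}(w_t)-U_{t+1}(w_{t+1})]+[L_t(\beta_t)-L_t(w_t)]$. Expand $U_t$ and $U_{t+1}$ around their minimizers, and expand $L_t$ around $w_t$. ∎

**Lemma 2. Forgetting of -F.** Let $\lambda>0$ and $\theta_t=\sum_{s\le t}D_s^*Y_s$. In a free round, the forward readout $\beta_t=A_t^{-1}\theta_{t-1}$ satisfies
$$r_t=\|D_t^*Y_t\|_{A_t^{-1}}^2-f_t,\qquad f_t=\|D_t^*D_t\beta_t\|_{A_{t-1}^{-1}}^2 .$$

**Proof.** We have $r_t+f_t=\|w_{t+1}-\beta_t\|_{A_t}^2$. Moreover $A_t(w_{t+1}-\beta_t)=D_t^*Y_t$ and $A_{t-1}(w_t-\beta_t)=D_t^*D_t\beta_t$. ∎

The two-term identity is known [1], [4]. What matters here is that its second term is exactly the forgetting.

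### C. Potentials and widths

For $\lambda>0$, define the operator norms $h_t=\|D_tA_t^{-1}D_t^*\|$ and $q_t=\|D_tA_{t-1}^{-1}D_t^*\|$. The Woodbury formula gives $h_t=q_t/(1+q_t)$. For every $v$,
$$\|D_tv\|^2\le h_t\|v\|_{A_t}^2,\qquad \|D_tv\|^2\le q_t\|v\|_{A_{t-1}}^2. \tag{3}$$
Let $\gamma(\lambda)$ be the supremum of $\ln\det(I+S_T/\lambda)$ over all streams. The *Kolmogorov widths* of the layer are
$$\omega_m=\inf_{\dim E\le m}\ \sup_{x\in\mathcal D}\operatorname{dist}(x,E),$$
where $E$ ranges over linear subspaces. The following estimates are standard; compare [15], [16].

**Lemma 3. Potential bound.** For every $m\ge1$,
$$\sum_th_t\le\gamma(\lambda)\le m\ln\Big(1+\frac T{m\lambda}\Big)+\frac{T\omega_m^2}\lambda .$$

**Proof.** We have $h_t\le\ln(1+q_t)\le\ln\det(I+D_tA_{t-1}^{-1}D_t^*)$, and the right side telescopes. The eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $S_T$ satisfy $\sum_i\sigma_i\le T$ and $\sum_{i>m}\sigma_i\le T\omega_m^2$. Apply Jensen's inequality to the first $m$ terms of $\sum_i\ln(1+\sigma_i/\lambda)$, and $\ln(1+z)\le z$ to the others. ∎

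## IV. Methodology

We first give the algorithm. We then prove it optimal at finite width and turn to general feature maps.

### A. Forward regularization under a budget

**Algorithm 1: Batch IOL with budgeted forward regularization (-BF).** The inputs are $\lambda>0$ and $\delta\ge0$. For $t=1,\dots,T$:

1. Observe $D_t$, and compute $w_t$ and $h_t$.
2. For $\mu\in[0,1]$, let $\beta(\mu)=\arg\min_{u\in\mathcal B}\{U_t(u)+\mu\|D_tu\|^2\}$.
3. Deploy $\beta_t=\beta(\mu_t)$, where $\mu_t$ is the largest $\mu\in[0,1]$ with $U_t(\beta(\mu))-U_t(w_t)\le\delta^2h_t$.
4. Observe $Y_t$ and store $A_t$ and $\theta_t$.

The stored pair determines $U_{t+1}$ up to a constant, so past batches can be discarded. When the constraint $\mathcal B$ is inactive, $\mu=0$ gives -R and $\mu=1$ gives -F. Define
$$\rho_M(\delta)=\max\{1,\ (1+M)(1+M-2\delta)\}.$$

**Theorem 1.** For every $\mathcal D$, $\mathcal B$ and $b$, and on every stream, -BF satisfies
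$$F^\lambda\le\delta^2\gamma(\lambda),\qquad R^\lambda\le\rho_M(\delta)\,\gamma(\lambda).$$

**Proof.** See Supplement A.

### B. Exact trade-offs at finite width

In this subsection $\mathcal D$ spans $\mathcal H=\mathbb R^d$ and is *star-shaped*, meaning that $s\mathcal D\subseteq\mathcal D$ for $0\le s\le1$. The layers defined in [1] have no biases. With ReLU activation they are positively homogeneous at every depth, so they qualify whenever the inputs fill a ball or a cube containing the origin. Here $d$ is the dimension of the span of the features. Implicit constants may depend on $\mathcal D$, $\mathcal B$ and $\lambda$, but not on $b$, $T$ or $\Phi$.

**Theorem 2.** Fix $\lambda>0$, $M>0$ and $\delta\ge0$, and let $\mathcal B=\{u:|\langle x,u\rangle|\le M\text{ for all }x\in\mathcal D\}$. For every batch size,
$$\lim_{T\to\infty}\frac{\mathcal R_\lambda(T,\ \delta^2d\ln T)}{d\ln T}=\rho_M(\delta).$$

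**Proof.** See Supplement B.

Theorem 2 compares the learner with a ridge expert, as [1] does. The ridge penalty, however, also worsens the fit to past data. If forgetting is measured on the data loss alone, the trade-off extends to polynomial budgets.

**Theorem 3.** Suppose $0$ is an interior point of $\mathcal B$. There is a constant $C$ such that, for every batch size and uniformly over $C\ln T\le\Phi\le\infty$,
$$\mathcal R_0(T,\Phi)=d\ln\frac{T^2}{\min\{\Phi,T\}}+O(\ln\ln T)\qquad(T\to\infty).$$

**Proof.** See Supplement C.

In both theorems -BF attains the upper bound. By Theorem 3, a budget $T^a$ with $0<a\le1$ gives regret $(2-a+o(1))\,d\ln T$.

### C. Arbitrary feature maps

Now let $\mathcal D$ be any nonempty subset of the unit ball, and let $\mathcal B$ be the unit ball. Define
$$\Phi_m=\min\{\max\{\Phi,m\},\,mT\},\qquad m^*(T,\Phi)=\min\{m\ge1:\ T^2\omega_m^2\le m\,\Phi_m\}.$$
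Since $\omega_m\le1$, we have $m^*\le T$.

**Theorem 4.** There are universal constants $c,C>0$ with the following properties.

(i) For all $b$, $T$ and $\Phi$, we have $\mathcal R_0(T,\Phi)\le C\,m^*\ln(eT/m^*)$.

(ii) If $b\ge\sqrt T$, or $\Phi\le c\,bT$, or $\Phi=\infty$, then $\mathcal R_0(T,\Phi)\ge c\,m^*-1$.

If $\omega_m\asymp m^{-\alpha}$ for some $\alpha\ge0$, then (i) improves to $O(m^*)$, with a constant that depends on the widths.

**Proof.** See Supplement D.

Call a learner *blind* if it chooses $\beta_t$ before seeing $D_t$. The learners used in (i) are blind, so look-ahead gains at most a logarithmic factor in the range of (ii). Outside that range it can gain far more.

**Theorem 5.** Let $\mathcal D$ be an infinite orthonormal set, let $b=1$, and let $\Phi=20\,T\ln T$. For large $T$,
$$\mathcal R_0(T,\Phi)\le5\sqrt T+8,$$
whereas every blind learner with the same budget has worst-case regret $\Omega(T/\ln T)$.

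**Proof.** See Supplement E.

Here $m^*\asymp T/\ln T$, so the hypothesis of Theorem 4(ii) cannot be dropped.

### D. Corollaries and remarks

**Corollary 1.** Let $M=1$ in Theorem 2, so that the expert predicts within the label range. Forgetting $o(\ln T)$ forces worst-case regret $(4-o(1))\,d\ln T$. The optimal coefficient 1 is reached exactly when $\delta^2\ge9/16$. The worst-case forgetting of -F is at least $(1-o(1))\,d\ln T$.

The first two statements follow from $\rho_1(\delta)=\max\{1,4-4\delta\}$. The third is checked at the end of Supplement B.

**Corollary 2.** In the setting of Theorem 4, for every feature set and batch size, $1+\mathcal R_0(T,0)$ and $1+\mathcal R_0(T^2,\infty)$ agree within a factor $O(\ln(eT))$.

Indeed, $m^*(T,0)$ and $m^*(T^2,\infty)$ both equal $\min\{m\ge1:T\omega_m\le m\}$.

**Corollary 3.** Let $\omega_m\asymp m^{-\alpha}$ and $b\ge\sqrt T$, and put $R_*=T^{1/(2+2\alpha)}$. As $T\to\infty$,
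$$\mathcal R_0(T,\Phi)\asymp\begin{cases}R_*^2,&0\le\Phi\le R_*^2,\\ (T^2/\Phi)^{1/(1+2\alpha)},&R_*^2\le\Phi\le TR_*,\\ R_*,&\Phi\ge TR_* .\end{cases}$$
For $\Phi\le cT$ and for $\Phi=\infty$, the same holds at every batch size.

This follows by solving $m^{1+2\alpha}\Phi_m\asymp T^2$. On large batches, a rate-optimal learner therefore needs an average budget *per round* of the order of its entire regret.

**Remark 1.** We use none of the regret bounds of [1]. The first bound in its Theorem 5 stays bounded as $T\to\infty$, which cannot hold. For one repeated nonzero feature vector with labels $(-1)^t$, Lemma 2 gives $f_t=O(t^{-3})$ and regret $\ln T+O(1)$.

## V. Examples

**A finite ReLU layer.** Take $M=1$ and multiply by $b/2$ to return to the units of [1]. The ends of the curve in Theorem 2 become $2bd\ln T$ and $\frac12bd\ln T$. These are the leading terms behind the fourfold comparison of -R and -F in [1]. The factor 4 is therefore the price of not forgetting, and every algorithm must pay it.

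**An infinitely wide ReLU layer.** Let the inputs $z$ range over the unit sphere of $\mathbb R^k$, with $k\ge2$, and let $G$ be a standard Gaussian vector. Up to normalization, the first-layer feature is $(\mathrm{ReLU}\langle G,z\rangle,\ z)\in L_2\oplus\mathbb R^k$. We claim that its widths have exponent $\alpha=3/(2k-2)$.

For the upper bound, cover the sphere by $O(\varepsilon^{1-k})$ caps of radius $\varepsilon$. On the cap centered at $z_0$, approximate $\mathrm{ReLU}\langle G,z\rangle$ by $\mathbf 1\{\langle G,z_0\rangle>0\}\langle G,z\rangle$. These approximants span at most $k$ dimensions per cap. The error is supported on two wedges of angle $O(\varepsilon)$ and has second moment $O(\varepsilon^3)$.

For the lower bound, $\omega_m^2$ is at least the sum of all but the $m$ largest eigenvalues of the ReLU kernel under the uniform measure. That kernel has eigenvalue $\asymp j^{-k-2}$ with multiplicity $\asymp j^{k-2}$ at each even degree $j$ [17, Appendix D]. The sum is therefore at least of order $m^{-3/(k-1)}$.

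Corollary 3 now gives, for $b\ge\sqrt T$:

| Budget | Order of the minimax regret |
|---|---|
| $\Phi=0$ | $T^{(2k-2)/(2k+1)}$ |
| intermediate | $(T^2/\Phi)^{(k-1)/(k+2)}$ |
| $\Phi=\infty$ | $T^{(k-1)/(2k+1)}$ |

## VI. Conclusion

Low regret requires forgetting, even for a linear readout with unlimited memory. We determined the trade-off with exact leading constants for finite ReLU layers, and through Kolmogorov widths for general feature maps. Three cases remain open: (1) exact constants for feature sets that are not star-shaped, such as sigmoid layers; (2) the exact constant for unpenalized experts when $\Phi<C\ln T$; (3) the general trade-off for small batches and large finite budgets, where Theorem 5 shows that our formula can fail.

## Supplemental Materials

The lower bounds share the following conventions.

- A *pure batch* $(x,y)$ consists of $b$ copies of one pair. For such a batch we treat $e_t$ and $D_tv_t$ as scalars.
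- An *idle batch* is labeled by the current expert. It leaves the expert unchanged, and $r_t\ge0$ by (2). Short streams are padded with idle batches.
- Our random streams take finitely many values and do not depend on the learner. A lower bound on expected regret therefore holds for some fixed stream.
- The symbol $\xi$ denotes a fresh uniform random sign.

### A. Theorem 1

Fix a round, and drop the index $t$ from $\beta,w,D,Y,h,q,\mu,r,f$. By strong convexity, $\beta(\cdot)$ is continuous. Hence $\mu$ exists, $f\le\delta^2h$, and $f=\delta^2h$ whenever $\mu<1$. By Lemma 3, it remains to prove $r\le\rho_M(\delta)h$.

The optimality condition for $\beta$ is
$$\langle\nabla U_t(\beta),v\rangle\ge-2\mu\langle D\beta,Dv\rangle\qquad\text{whenever }\beta+v\in\mathcal B. \tag{4}$$
For such $v$, inequalities (4) and (3) give
$$U_{t+1}(\beta+v)-U_{t+1}(\beta)\ge2\langle(1-\mu)D\beta-Y,Dv\rangle+\|v\|_{A_t}^2\ge-h\|(1-\mu)D\beta-Y\|^2 .$$
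Since $\beta\in\mathcal B$, we have $r+f=U_{t+1}(\beta)-U_{t+1}(w_{t+1})$. With $a=\|D\beta\|$, it follows that
$$r+f\le h\,(1+(1-\mu)a)^2. \tag{5}$$
If $\mu=1$, then $r\le h$ and we are done.

Suppose $\mu<1$. Then $D\ne0$, so $h,q>0$. Put $\varepsilon=\|Dw\|-a$ and $v=w-\beta$. Then $\langle D\beta,Dv\rangle\le a\varepsilon$ and $\|Dv\|\ge|\varepsilon|$. By (4) and (3),
$$0\le f=-\langle\nabla U_t(\beta),v\rangle-\|v\|_{A_{t-1}}^2\le2\mu a\varepsilon-\varepsilon^2/q .$$
In particular $\varepsilon\ge0$. With $z=\mu a+\varepsilon\ge0$, we obtain
$$\delta^2h=f\le2z\varepsilon-(2+1/q)\varepsilon^2\le\frac{q}{1+2q}\,z^2\le hz^2 .$$
Hence $z\ge\delta$, and $0\le(1-\mu)a=\|Dw\|-z\le M-\delta$. Now (5) gives
$$r\le h\big[(1+M-\delta)^2-\delta^2\big]=h\,(1+M)(1+M-2\delta).\qquad∎$$

### B. Theorem 2

**Upper bound.** Since $\omega_d=0$, Lemma 3 gives $\gamma(\lambda)\le\bar\gamma:=d\ln(1+T/(d\lambda))=d\ln T+O(1)$. Apply Theorem 1 with the parameter $\delta\sqrt{d\ln T/\bar\gamma}$, which tends to $\delta$.

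**First lower bound.** The set $\mathcal B$ is compact and contains $0$ in its interior. Theorem 3 is proved independently below. Together with (1), it gives
$$\mathcal R_\lambda(T,\Phi)\ge\mathcal R_0(T,\infty)-\lambda B^2=(1-o(1))\,d\ln T .$$

**Second lower bound.** Let $u^\circ$ be an extreme point of $\mathcal B$, and fix $0<\varepsilon<1$. The features with $|\langle x,u^\circ\rangle|\ge(1-\varepsilon)M$ span $\mathbb R^d$. Otherwise a unit vector $v$ orthogonal to all of them would give $u^\circ\pm\varepsilon Mv\in\mathcal B$. Choose a basis $x_1,\dots,x_d$ among these features.

The point $u=(1-\varepsilon)u^\circ$ is interior to $\mathcal B$. Write $\langle x_j,u\rangle=\zeta_ja_j$, with $\zeta_j=\pm1$ and $(1-\varepsilon)^2M\le a_j\le M$. Take $n$ so large that $s_j=2(1+a_j)/n\le\min\{1,1/(2M)\}$ for all $j$, and put $\kappa_j=ns_j^2$.

The stream is periodic. For each $j$, one period contains

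- one pure batch $(x_j,\,-\zeta_j)$, and
- $n$ pure batches $(s_jx_j,\ \zeta_j(s_ja_j+\tfrac12))$.

All labels lie in $[-1,1]$. The residuals of $u$ on the two kinds of batch are $-\zeta_j(1+a_j)$ and $\zeta_j/2$. Since $ns_j/2=1+a_j$, the loss of a full period has zero gradient at $u$. Its Gram matrix is $\Sigma=\sum_j(1+\kappa_j)x_jx_j^\top$, which satisfies $\langle x_j,\Sigma^{-1}x_j\rangle=1/(1+\kappa_j)$.

In what follows, implicit constants may also depend on $n$ and $\varepsilon$. During period $i$ we have $A_t=i\Sigma+O(1)$ and $\nabla U_t(u)=O(1)$. The global minimizer of $U_t$ is therefore $u+O(1/i)$, so all but boundedly many rounds are free. The exceptional rounds contribute at least $-O(1)$ to the regret, because $L_t(\beta_t)\ge0$.

In a free round with a pure batch, $g_t=e_t^2h_t$. By (2) and (3),
$$r_t\ge e_t^2h_t-2\sqrt{e_t^2q_t\,f_t}.$$
Over period $i$, both $\sum e_t^2h_t$ and $\sum e_t^2q_t$ equal $\Gamma/i+O(i^{-2})$, where
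$$\Gamma=\sum_{j=1}^d\frac{(1+a_j)^2+\kappa_j/4}{1+\kappa_j}.$$
The Cauchy–Schwarz inequality now gives, for every learner with budget $\Phi$,
$$R^\lambda\ge\Gamma\ln T-2\sqrt{(\Gamma\ln T+O(1))\,\Phi}-O(1).$$
Put $\Phi=\delta^2d\ln T$ and divide by $d\ln T$. Let $T\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. Since $\Gamma\to d(1+M)^2$, the lower bound tends to $(1+M)(1+M-2\delta)$. ∎

**Forgetting of -F.** On the same stream, -F has $\beta_t=u+O(1/i)$. By Lemma 2, it forgets at least $i^{-1}\sum_ja_j^2/(1+\kappa_j)-O(i^{-2})$ in period $i$. The same limits show that its worst-case forgetting is at least $(M^2-o(1))\,d\ln T$.

### C. Theorem 3

Let $\Psi=\min\{\Phi,T\}$, and let $T$ be large.

**Upper bound.** Run -BF with $\delta=M$ and $\lambda=\Psi/(2B^2T)$. Then $\rho_M(\delta)=1$, and Lemma 3 gives $\gamma(\lambda)\le d\ln(T^2/\Psi)+O(1)$. By Theorem 1 and (1),
$$R^0\le\gamma(\lambda)+\tfrac12,\qquad F^0\le M^2\gamma(\lambda)+\Psi/2 .$$
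The last expression is at most $\Psi$ when $C$ is large enough.

**The stream.** We let the features grow geometrically, while a weak drift in the labels keeps the expert near $0$. Set
$$\Lambda=\ln T,\qquad\eta=4\Lambda^2,\qquad h=\Lambda^2/T,\qquad V_i=\eta^2\Lambda^2h\Psi\,(1-h)^{-i}.$$
Let $n$ be the largest integer with $hV_n\le1$. Since $hV_0=16\Lambda^{10}\Psi/T^2$,
$$nh=\ln(T^2/\Psi)-O(\ln\Lambda),\qquad n\le2T/\Lambda,\qquad V_0\le16\Lambda^8 .$$
For $1\le i\le n$, put $s_i=\sqrt{hV_i}\le1$ and $\tau_i=s_i/V_i$. Then $V_i=V_{i-1}+s_i^2$, and
$$\eta\tau_i\le\frac1\Lambda,\qquad\sum_{i}(\eta\tau_i)^2\le\frac{\eta^2}{V_0}=\frac1{\Lambda^2h\Psi}. \tag{6}$$

Fix a basis $x_1,\dots,x_d\in\mathcal D$, and treat its elements one after another. For $x_j$, first present $\lceil V_0\rceil$ pure batches with feature $\sqrt{V_0/\lceil V_0\rceil}\,x_j$ and label $0$. These batches are idle. Then set $z_0=0$, and for $i=1,\dots,n$ present the pure batch $(s_ix_j,\ s_iz_{i-1}+e_i)$, where
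$$e_i=\begin{cases}(1-2/\Lambda)\,\xi-\eta\tau_i\operatorname{sgn}z_{i-1},&|z_{i-1}|<1/(2\Lambda),\\0,&\text{otherwise},\end{cases}\qquad z_i=z_{i-1}+\tau_ie_i .$$
We take $\operatorname{sgn}0=1$. The total length $d(\lceil V_0\rceil+n)$ is at most $T$.

By induction, $z_i$ is the least-squares value of $\langle x_j,u\rangle$. By (6), $|e_i|\le1-1/\Lambda$ and $|z_i|\le1/\Lambda$, so all labels lie in $[-1,1]$. In the dual basis, the least-squares solution has all coordinates bounded by $1/\Lambda$. It therefore lies in $\mathcal B$, and every round is free.

**The walk rarely stops.** Let $a=\eta\tau_i\le1$. Before the walk stops, the conditional expectation of $e^{\eta|z_i|}$ is at most
$$\big(e^{\eta|z_{i-1}|-a^2}+e^{a^2}\big)\cosh a\le e^{\eta|z_{i-1}|}+5,$$
because $\cosh a\le e^{a^2/2}$. After it stops, $z_i$ is constant. Hence $\mathbb Ee^{\eta|z_n|}\le1+5T$. By Markov's inequality, the walk stops with probability at most $(1+5T)e^{-2\Lambda}\le6/T$.

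**Regret.** At step $i$ we have $g_t=V_i\tau_i^2e_i^2=he_i^2$. Therefore
$$\mathbb E\sum_tg_t\ge dnh\,(1-2/\Lambda)^2(1-6/T)=d\ln(T^2/\Psi)-O(\ln\Lambda).$$
Let $p_t=s_i\langle x_j,v_t\rangle$, which is fixed before the sign $\xi$ is drawn. By (2),
$$\mathbb Er_t\ge\mathbb Eg_t-\mathbb E\big[2\eta\tau_i|p_t|-p_t^2\big].$$
It remains to show that the bracketed terms sum to $O(1)$.

Suppose $\Phi\le T$. From $f_t\ge V_{i-1}\langle x_j,v_t\rangle^2$ we get $p_t^2\le2hf_t$. By Cauchy–Schwarz and (6), the sum is at most
$$2\sqrt{d/(\Lambda^2h\Phi)}\,\sqrt{2h\Phi}=O(1/\Lambda).$$
Suppose instead $\Phi>T$. Each bracket is at most $(\eta\tau_i)^2$, so by (6) the sum is at most $d/\Lambda^4$. ∎

### D. Theorem 4

**Upper bound.** Let $m=m^*$ and $\lambda=\Phi_m/T\in[m/T,\,m]$. Lemma 3 and the definition of $m^*$ give
$$\gamma(\lambda)\le m\ln(1+T^2/m^2)+m. \tag{7}$$

If $\Phi\ge m$, run -BF with $\delta=0$. By Theorem 1 and (1), $F^0\le\lambda T\le\Phi$ and $R^0\le4\gamma(\lambda)+m$.

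If $\Phi<m$, deploy the unpenalized expert $w_t$, which forgets nothing. Here $\lambda$ enters only through $h_t$. Put $v=w_{t+1}-w_t$, so that $\|v\|\le2$. The optimality of $w_{t+1}$ and of $w_t$ gives
$$\|v\|_{S_t}^2\le r_t\le L_t(w_t)-L_t(w_{t+1})\le4\|D_tv\| .$$
By (3), $r_t\le4\sqrt{h_t(r_t+4\lambda)}\le8h_t+(r_t+4\lambda)/2$. Hence $r_t\le16h_t+4\lambda$. Since $\lambda T=m$ in this case, $R^0\le16\gamma(\lambda)+4m$. Together with (7), the two cases prove (i).

Now suppose $\omega_i\asymp i^{-\alpha}$. In the proof of Lemma 3 we have $\sigma_{2i}\le T\omega_i^2/i$, so $\sigma_i=O(Ti^{-1-2\alpha})$. Also $T/\lambda\le m/\omega_m^2=O(m^{1+2\alpha})$. The first term of (7) can then be replaced by $\sum_{i\le m}\ln\big(1+O((m/i)^{1+2\alpha})\big)=O(m)$.

**Lower bound.** The stream repeatedly writes noise into the expert and then slowly erases it. Writing creates regret. Erasing frees the norm constraint for reuse, and the learner can profit from it only by forgetting.

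*Step 1: parameters.* Put $m'=m^*-1$ and $m=\lfloor2^{-33}m'\rfloor$. We prove $\mathcal R_0\ge2^{-16}m$, which implies (ii). If $m=0$, the stream with all labels zero suffices. Otherwise let
$$n=\lfloor T/(3m)\rfloor\ge T/(4m),\qquad\omega=\omega_{m'} .$$
The minimality of $m^*$ gives $T^2\omega^2>m'\Phi_{m'}$, and hence
$$n^2\omega^2\ge2^{29}\Phi_{m'}/m\ge1. \tag{8}$$
We choose integers $1\le p\le m$ and $1\le\ell\le n$ such that $K:=p\ell\le n^2\omega^2$.

*Case A: $n\omega^2\ge m$.* Take $p=m$ and $\ell=n$.

*Case B: $n\omega^2<m$.* Then $n^2\omega^2<T$, so (8) gives $\Phi_{m'}<m'T$. Consequently $\Phi\le\Phi_{m'}<\infty$. Let $K^*=\min\{n^2\omega^2,nb\}\ge1$. We check that $K^*\ge2^{29}\Phi/m$ under either remaining hypothesis of (ii).

- If $b\ge\sqrt T$, then $n\omega^2\le\min\{m,n\}\le b$, so $K^*=n^2\omega^2$ and (8) applies.
- If $\Phi\le2^{-31}bT$, then $nb\ge2^{29}\Phi/m$, and (8) bounds the other term.

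Take $(p,\ell)=(1,\lfloor K^*\rfloor)$ if $K^*\le n$, and $(p,\ell)=(\lfloor K^*/n\rfloor,n)$ otherwise. Then
$$p\le\min\{m,b\},\qquad K\ge K^*/2\ge2^{28}\Phi/m. \tag{9}$$

*Step 2: features.* We use the volume argument of Auerbach's lemma. Choose $x_1,\dots,x_m\in\mathcal D$ whose parallelepiped has at least half the supremal volume. This volume is positive because $\omega_{m-1}\ge\omega>0$. Let $E_j$ be the span of the chosen points other than $x_j$. Exchanging $x_j$ for any $x\in\mathcal D$ shows that $\operatorname{dist}(x,E_j)\le2\operatorname{dist}(x_j,E_j)$. Hence $\operatorname{dist}(x_j,E_j)\ge\omega/2$, and there are vectors $u_j$ with
$$\langle x_i,u_j\rangle=\mathbf 1\{i=j\},\qquad\|u_j\|\le2/\omega .$$

The stream uses only these features. Let $V_j$ be the number of past rows at $x_j$ divided by $b$, and let $z_j$ be their mean label, initially $0$. Then $w=\sum_jz_ju_j$ minimizes the past loss over $\mathcal H$. If a fraction $\pi_j$ of a batch lies at $x_j$ with label $z_j+e_j$, then $z_j$ increases by $\pi_je_j/(V_j+\pi_j)$.

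*Step 3: the stream.* Let $\nu=1/32$. Begin with $n$ pure batches $(x_j,0)$ for each $j$. Form $\lfloor m/p\rfloor$ disjoint groups of $p$ indices. For each group in turn, run $\lfloor n/\ell\rfloor$ cycles of the following two phases.

- **Writing ($K$ rounds).** For each $j$ in the group, present $\ell$ pure batches $(x_j,z_j+e)$. Here $e=\nu\xi$ if the current $w$ has $\|w\|<1/2$, and $e=0$ otherwise. Let $a_j$ be the value of $z_j$ at the end of the phase.
- **Erasing ($K$ rounds).** Split each batch as evenly as possible over the group. Since $p\le b$, the fractions satisfy $1/(2p)\le\pi_j\le2/p$. Use the labels $z_j+e_j$ with $e_j=-(V_j+\pi_j)a_j/(\pi_jK)$.

Each erasing round subtracts $a_j/K$ from $z_j$, so $w$ returns to $0$ along a segment. In Case A there is only one cycle, and we omit its erasing phase.

The stream has at most $3mn\le T$ rounds. Each cycle adds at most $3\ell$ to $V_j$, so $n\le V_j\le4n$ after the initial batches. A writing round moves $w$ by at most $2\nu/(n\omega)\le1/16$. Hence $|z_j|\le\|w\|\le9/16$ throughout, and every round is free. Since $|a_j|\le\nu\ell/n$, the erasing residuals satisfy $|e_j|\le8\nu=1/4$. All labels therefore lie in $[-1,1]$.

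*Step 4: writing rounds.* During a writing phase, $w$ and the $z_j$ are martingales started at $0$. At the end of the phase,
$$\mathbb E\|w\|^2\le K\Big(\frac{2\nu}{n\omega}\Big)^2\le4\nu^2,\qquad\mathbb E\sum_ja_j^2\le\frac{K\nu^2}{n^2}. \tag{10}$$
Once $\|w\|\ge1/2$, the vector $w$ is frozen for the rest of the phase. By Markov's inequality, this has probability at most $16\nu^2<1/2$.

In a writing round, the middle term of (2) has mean zero, and $g_t=e^2/(V_j+1)\ge e^2/(4n)$. There are at least $mn/4$ writing rounds. Their total expected regret is thus at least $\nu^2m/32=2^{-15}m$. This settles Case A.

*Step 5: erasing rounds.* By (2), $f_t\ge n\sum_j\langle x_j,v_t\rangle^2$. Therefore
$$-r_t\le2\Big|\sum_j\frac{(V_j+\pi_j)a_j}{K}\langle x_j,v_t\rangle\Big|\le\frac{8\sqrt n}K\Big(\sum_ja_j^2\Big)^{1/2}\sqrt{f_t}.$$
There are at most $mn$ erasing rounds. By Cauchy–Schwarz, (10) and (9), their total expected gain is at most
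$$\frac{8\sqrt n}K\sqrt{mn\cdot\frac{K\nu^2}{n^2}}\,\sqrt\Phi=8\nu\sqrt{\frac{m\Phi}K}\le2^{-16}m .$$
All remaining rounds are idle. Hence $\mathbb ER^0\ge2^{-16}m$. ∎

### E. Theorem 5

**A learner with look-ahead.** Treat each coordinate separately. Suppose a coordinate has appeared $V$ times, with label sum $\theta$. Let $\lambda=\sqrt T$, and consider the two forecasts
$$p_0=\theta/(V+\lambda),\qquad p_1=\theta/V,$$
with $p_1=0$ when $V=0$. Let $C_0$ and $C_1$ be their cumulative losses on this coordinate. Let $J_\lambda=\min_z\{\lambda z^2+\sum(z-y)^2\}$, where the sum runs over its past labels. Put $Z=V(p_0-p_1)^2\le T$. Lemma 1 in one dimension, with $v_t=0$ and $|e_t|\le2$, gives
$$J_0+Z\le J_\lambda\le C_0\le J_\lambda+4V/\lambda,\qquad C_1\le J_0+4\ln(eT). \tag{11}$$
The first inequality holds because $p_0$ attains $J_\lambda$ and $p_1$ attains $J_0$.

The readout $\beta_t$ equals $p_1$ on every coordinate except the current one. There it equals $\pi p_0+(1-\pi)p_1$, where
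$$\pi=\frac{e^{-C_0/8}}{e^{-C_0/8}+T^{-1}e^{-C_1/8}} .$$
The function $z\mapsto e^{-(z-y)^2/8}$ is concave for $|z-y|\le2$. The usual exponential-weights telescoping [15] therefore bounds the learner's loss on the coordinate by $C_0+8\ln(1+1/T)$. At most $T$ coordinates appear, and the sum of their values $J_\lambda$ is at most $\min_{\mathcal B}\sum_tL_t+\lambda$. Hence
$$R^0\le\lambda+4T/\lambda+8=5\sqrt T+8 .$$

Comparing $\beta_t$ with the unconstrained least-squares fit gives $f_t\le\pi^2Z$. By (11), $\pi\le\sqrt e\,T^{3/2}e^{-Z/8}$. If $Z\ge20\ln T$, this gives $f_t\le\sqrt e$. Otherwise $f_t\le Z<20\ln T$. The budget is therefore respected.

**Blind learners.** Let $n=\lceil288^2\Phi/T\rceil\asymp\ln T$. Use $\lfloor T/(3n^3)\rfloor$ disjoint groups of $n^2$ coordinates. Give each group three phases of $n^3$ rounds.

1. Present each coordinate $n$ times with label $0$.
2. In each round, draw a coordinate of the group uniformly at random. Give it label $1$ if its label sum is $0$, and label $-1$ if its label sum is $1$.
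3. If a coordinate ended phase 2 with label sum $\theta\in\{0,1\}$, present it $n$ times with label $-\theta/n$.

The mean labels of the current group lie in $[0,1/n]$, and all other mean labels are zero. The least-squares fit thus stays in the unit ball, and every round is free.

Phase 1 is idle. In phase 3 we have $|e_t|\le2/n$, so $r_t\ge-4/n^2$ by (2).

In phase 2 we have $1\le|e_t|\le2$, and the average count in the group is at most $2n$. Jensen's inequality gives $\mathbb Eg_t\ge1/(3n)$. A blind learner fixes $v_t$ before the coordinate is drawn, and every count in the group is at least $n$. The conditional mean of $|D_tv_t|$ is therefore at most $\sqrt{f_t/n^3}$.

Let $W\in[T/6,\,T/3]$ be the total number of phase-2 rounds. By (2) and Cauchy–Schwarz,
$$\mathbb ER^0\ge W\Big(\frac1{3n}-\frac4{n^2}\Big)-4\sqrt{\frac{W\Phi}{n^3}}\ge\frac T{36n}-\frac T{72n}=\Omega\Big(\frac T{\ln T}\Big).\qquad∎$$
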